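# Unadjusted Langevin is dimension-free up to a translation in ridge-separable models: A leave-one-out analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ridge-separable posteriors with $N$ data points in dimension $d$, the bias of the Unadjusted Langevin Algorithm (ULA) on low-dimensional marginals is known to be dimension-free when $N\lesssim1$ or $N\gtrsim d^2$. When $N\asymp d$, it can be of order $h\sqrt d$ at step-size $h$. We prove that, for independent sub-Gaussian data, this dependence on the dimension is a rigid translation. For every $N$ and $d$, once the means are aligned, the stationary law of ULA is within $h\cdot\mathrm{polylog}(N+d)$ of the posterior in subspace robust Wasserstein distance. The covariance and the shapes of all low-dimensional marginals are therefore accurate at a nearly constant step-size. For analytic losses we also remove the translation: a fixed linear combination of logarithmically many coupled ULA iterates reaches accuracy $\varepsilon$ with $\varepsilon^{-1}\mathrm{polylog}((N+d)/\varepsilon)$ gradient evaluations. Both results cover Bayesian logistic regression with Gaussian design at every sample size.

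## 1 Introduction

The posterior of a generalized linear model with a Gaussian prior is a measure $\pi\propto e^{-V}$ on $\mathbb R^d$ with a *ridge-separable* potential
$$V(x)=\frac\lambda2|x|^2+\sum_{i=1}^N u_i(\langle a_i,x\rangle).\tag{1}$$
Here the $a_i$ are covariates and the $u_i$ are negative log-likelihoods. The simplest gradient-based sampler for $\pi$ is the *Unadjusted Langevin Algorithm (ULA)*,
$$\hat X_{k+1}=\hat X_k-h\nabla V(\hat X_k)+\sqrt2\,(B_{(k+1)h}-B_{kh}),\tag{2}$$
which discretizes the *Langevin dynamics (LD)*
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t.\tag{3}$$
The stationary law $\hat\pi$ of (2) differs from $\pi$. We write $m$ and $\hat m$ for the means of $\pi$ and $\hat\pi$, and ask which features of $\pi$ survive when $h$ does not shrink polynomially with $d$.

**Empirical observations.** ULA is often run successfully with step-sizes far larger than the Wasserstein bias, of order $h\sqrt d$ [PW26], would allow. Chen, Pedrotti and Whalley [CPW26] observed in logistic regression that $|m-\hat m|$ is a bell-shaped function of $N$, with its peak near $N\asymp d$.

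**Existing guarantees and their limitation.** To explain this, [CPW26] measured the bias in the subspace robust Wasserstein distance of [PC19],
$$\mathrm{SRW}^2(\mu,\nu)=\inf_{X\sim\mu,\;Y\sim\nu}\big\|\mathbb E[(X-Y)(X-Y)^\top]\big\|_{\rm op}.$$
The $W_2$-distance between the marginals on any $k$-dimensional subspace is at most $\sqrt k\,\mathrm{SRW}(\mu,\nu)$. Moreover, for every coupling,
$$|\mathbb EX-\mathbb EY|\le \mathrm{SRW}(\mu,\nu)\le|\mathbb EX-\mathbb EY|+\|\mathrm{Cov}(X-Y)\|_{\rm op}^{1/2}.\tag{4}$$

They proved that ULA is dimension-free in this metric when $N\lesssim1$ or $N\gtrsim d^2$, and gave an example with $N=d$ and bias of order $h\sqrt d$. In the two favorable regimes the posterior is close to Gaussian, except possibly in a few directions. Sampling is most needed between them, and there the lower bound does not say how much of $\hat\pi$ is wrong. Their main theorem also leaves out the range $d\ll N\ll d^{3/2}$, as well as logistic regression with $N\ge d$.

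### 1.1 Our contributions

**The bias is a translation, and it can be removed.** Let $\hat\pi^{\rm c}$ be $\hat\pi$ translated by $m-\hat m$. Below, $x$ is scaled so that the Hessian of $V$ is of order one, and $\tilde O$ hides logarithmic factors.

**Theorem 1 (Informal).** *Consider (1) with independent sub-Gaussian data, smooth convex losses and bounded condition number. For all $N$ and $d$, the following hold with high probability.*

1. *$\mathrm{SRW}(\pi,\hat\pi^{\rm c})=\tilde O(h)$. In particular, $\mathrm{SRW}(\pi,\hat\pi)=|m-\hat m|+\tilde O(h)$.*
2. *$|m-\hat m|=\tilde O\big(h\sqrt N\,d/(N+d)\big)$. At $N=d$ this order is attained with Gaussian data.*
3. *If the losses are analytic, a fixed linear combination of coupled ULA iterates has $\mathrm{SRW}$-error at most $\varepsilon$ and costs $\tilde O(1/\varepsilon)$ gradient evaluations.*

*The upper bounds also hold for Bayesian logistic regression with Gaussian design, for all $N$ and $d$.*

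The main statement is the first one. Even at the peak of the bell, ULA is wrong in only one direction, and in that direction only the location is wrong. This also justifies the use of $|m-\hat m|$ as a proxy for the SRW-bias in the experiments of [CPW26]. The statement fails for general deterministic designs (Remark 2.3).

Earlier results on *delocalization of bias* [CCNW24, LZ25, CCNW26] concern coordinate marginals under sparse or weak interactions. For $N\asymp d$ the interactions in (1) are dense and of order one, and we control all directions, including those that depend on the data.

The third statement shows that the peak can be flattened by post-processing unmodified ULA runs. For comparison, the sampler of [LSV18] for analytic ridge-separable potentials uses $\tilde O(\kappa^{3/2}+\|AA^\top\|_{\infty\to\infty}/\lambda)$ gradients, where $A$ is the design matrix and $\kappa$ the condition number. This is of order $\sqrt d$ for Gaussian data with $N=d$. For general well-conditioned targets, $d^{o(1)}$ queries suffice in total variation when computation is unrestricted [Ope26], and polylogarithmically many do not [ZS26]. With access to one-dimensional conditionals, logarithmically many Gibbs sweeps suffice [ALZ24]. Those results concern other algorithms and the whole law, while ours concerns ULA and low-dimensional marginals. We have not optimized the powers of the logarithms or of the condition number.

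**Overview of proof techniques.** Under synchronous coupling, $X-\hat X$ can have length $h\sqrt d$. We show that it nevertheless changes each linear predictor $\langle a_i,x\rangle$ by only $\tilde O(h)$. The Hessians along the two trajectories are then close in operator norm, so the two processes respond to the noise in nearly the same way. By the Gaussian Poincaré inequality, their difference is nearly deterministic in every direction.

The bound on the predictors is a leave-one-out argument. Its linearization step is a dynamic version of El Karoui's argument for M-estimators [EK18]. Leave-one-out methods have been applied to gradient descent [MWCC20], to Langevin dynamics [FKL+25] and to posterior marginals [SS26]. Here we apply them to the discretization error itself, uniformly in time.

Extrapolation in the step-size is classical [TT90], as is the use of a common Brownian motion [Pag07, DSM+16]. It is normally applied to expectations. Theorem 1(1) lets us apply it to the samples, since only their mean needs correcting. This requires an expansion of the mean to logarithmic order with polylogarithmic constants, which we obtain by allowing complex step-sizes. The idea of high-order weights with small $\ell^1$-norm comes from Hamiltonian simulation [LKW19].

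**Paper organization.** Section 2 proves the translation theorem. Section 3 treats the lower bound, extrapolation and logistic regression. The appendices contain the remaining proofs.

## 2 Subspace robust Wasserstein bias after recentering

Set $n=N+d$ and assume $n\ge8$. Let $A$ be the matrix with rows $a_i$, and let $V^i=V-u_i(\langle a_i,\cdot\rangle)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Assumption 2.1.** The pairs $(a_i,u_i)$, $1\le i\le N$, are independent, and the following hold for some $\Lambda\ge2$.

1. $0\le\lambda\le\Lambda$, and $u_i\in C^3(\mathbb R)$ satisfies $0\le u_i''\le\Lambda$ and $|u_i'''|\le\Lambda$.
2. For all $p\ge2$ and all unit vectors $\theta$, $\|\langle a_i,\theta\rangle\|_{L^p}\le\Lambda\sqrt{p/n}$ and $\|u_i'(0)\|_{L^p}\le\Lambda\sqrt p$.

The loss $u_i$ may depend arbitrarily on $a_i$, for instance through a label. We work on the event
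$$\mathcal E=\big\{\|A\|_{\rm op}\le\Lambda,\ \ \nabla^2V^i(x)\succeq\Lambda^{-1}I_d\ \text{ for all } i \text{ and } x\big\}.$$
On $\mathcal E$, the Hessians of $V$ and of each $V^i$ have spectrum between $\alpha:=1/\Lambda$ and $\beta:=2\Lambda^3$.

**Remark 2.1.** Consider the setting of [CPW26, Assumption 3.1], with data covariance $\Sigma$, $\lambda\asymp\operatorname{Tr}\Sigma$, and in addition $u_i'(0)$ bounded. Rescale $x$ so that $\|\Sigma\|_{\rm op}=1/n$. Then Assumption 2.1 holds and $\lambda\asymp d/n$. If $N\lesssim d$, the prior gives the required convexity. If $N\gg d$ and the losses are strongly convex, the sample covariance gives it. In both cases [CPW26, Lemmas 3.4 and C.1] show that, for a dimension-free $\Lambda$, the probability of $\mathcal E^c$ is exponentially small in $n$.

Write $\mu_a$ for the image of a measure $\mu$ under $x\mapsto\langle a,x\rangle$.

**Theorem 2 (The bias is a translation).** *Suppose that Assumption 2.1 holds and $0<h\le1/\beta$. Set $\varrho=h$ if all $u_i$ are $C^4$ with $|u_i''''|\le\Lambda$, and $\varrho=\sqrt h$ otherwise. For every $\gamma\ge\log n$, with probability at least $\mathbb P(\mathcal E)-e^{-\gamma}$ over the data,*
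$$\mathrm{SRW}(\pi,\hat\pi^{\rm c})\le(\Lambda\gamma)^C\varrho,\qquad \max_iW_2(\pi_{a_i},\hat\pi_{a_i})\le(\Lambda\gamma)^C\varrho,$$
$$|m-\hat m|\le(\Lambda\gamma)^C\varrho\,\frac{\sqrt N\,d}{N+d}.$$

**Remark 2.2.** The first bound shows that marginals orthogonal to $m-\hat m$ are accurate without any correction. It also compares standard deviations in every direction. Since $\mathrm{Cov}(\pi)\preceq\Lambda I_d$, this gives
$$\|\mathrm{Cov}(\pi)-\mathrm{Cov}(\hat\pi)\|_{\rm op}\le(\Lambda\gamma)^C\varrho.$$

**Remark 2.3.** The moment condition on the rows cannot be dropped. Appendix C gives a deterministic design that satisfies all the other hypotheses and the conditions in $\mathcal E$ with constant $\Lambda$, but has $\mathrm{SRW}(\pi,\hat\pi^{\rm c})\ge c$ at $h=d^{-1/4}$.

**Conventions.** From now on, $\mathbf E$ and $\mathrm{Cov}$ are conditional on the data, while $\mathbb E$ and $L^p$-norms average over both data and noise. All filtrations contain the data.

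Let $\mathcal E_i\supset\mathcal E$ be the event that $A$ without its $i$-th row has norm at most $\Lambda$ and that $\nabla^2V^i\succeq\alpha I_d$. Variables built only from $(a_j,u_j)_{j\ne i}$ and the noise are set to zero outside $\mathcal E_i$, so they remain independent of $a_i$. All other variables are set to zero outside $\mathcal E$.

For a random vector $Y$ and a deterministic $r\ge0$, we write
$$Y\prec r\quad\text{if}\quad\|Y\|_{L^p}\le(\Lambda p)^Cr\ \text{ for all }p\ge\log n.$$
This relation is stable under sums, integrals, products of boundedly many factors, and maxima over at most $n$ indices. By Markov's inequality it implies $|Y|\le e(\Lambda\gamma)^Cr$ outside an event of probability $e^{-\gamma}$, for $\gamma\ge\log n$. By Assumption 2.1,
$$Y\prec r\ \text{ and }\ Y\text{ independent of }a_i\quad\Longrightarrow\quad\langle a_i,Y\rangle\prec r/\sqrt n.\tag{5}$$

We take $B$ to be a two-sided Brownian motion. The *stationary solutions* of (2) and (3) are obtained by starting from the origin at time $-Kh$ and letting $K\to\infty$. The limits exist by contraction.

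The next two lemmas are $L^p$-versions of the usual splitting of the local error into drift and martingale parts (see, e.g., [DK19]). They are proved in Appendix A.

**Lemma 2.1.** *Let $s_k\in[0,1]$ be deterministic and $D_{k+1}=D_k'+\rho_k+\mu_k$, where $D_k'$ is $\mathcal F_k$-measurable and*
$$|D_k'|\le(1-\alpha s_k/4)|D_k|,\qquad\mathbb E[\mu_k\mid\mathcal F_k]=0,\qquad\rho_k\prec s_kr,\qquad\mu_k\prec\sqrt{s_k}\,r.$$
*Suppose either that $D_0=0$, or that $s_k=h>0$ and $(D_k)$ is stationary with finite moments. Then $D_k\prec r$, uniformly in $k$.*

**Lemma 2.2.** *Let $Z$ be the stationary solution of (3) for $V$ or for $V^i$, with filtration $(\mathcal F_t)$. Then $Z_t$ and its drift are $\prec\sqrt n$. Let*
$$F(x)=\sum_ja_jg_j(\langle a_j,x\rangle),\qquad \mathcal I=\int_0^h\big(F(Z_t)-F(Z_0)\big)\,dt.$$
*Suppose that the functions $g_j$ and the numbers $c_j$ are $\mathcal F_0$-measurable, with $(\sum_jc_j^2)^{1/2}\prec r$.*

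1. *If $|g_j'|\le c_j$, then $\mathcal I\prec h^{3/2}r$.*
2. *If also $|g_j''|\le c_j$, then $\mathcal I=\rho+\mu$ with $\rho\prec h^2r$, $\mu\prec h^{3/2}r$ and $\mathbb E[\mu\mid\mathcal F_0]=0$.*

Fix an index $i$. The effect of the $i$-th data point is governed by
$$\Psi(y,v):=\nabla V(y+v)-\nabla V^i(y)=\lambda v+\sum_ja_j\,g_j^v(\langle a_j,y\rangle),$$
where
$$g_i^v(z)=u_i'(z+\langle a_i,v\rangle),\qquad g_j^v(z)=u_j'(z+\langle a_j,v\rangle)-u_j'(z)\quad(j\ne i).$$
For $0\le s\le1/\beta$, the map $v\mapsto v-s\Psi(y,v)$ is $(1-\alpha s)$-Lipschitz. Since $|(g_j^v)'|\le\Lambda|\langle a_j,v\rangle|$ for $j\ne i$, we also have
$$|\Psi(y,v)-\Psi(y',v)|\le\Lambda^3\Big(|\langle a_i,y-y'\rangle|+|y-y'|\max_{j\ne i}|\langle a_j,v\rangle|\Big).\tag{6}$$
We will gain a factor $n^{-1/2}$ in both terms on the right: in the first by (5), and in the second by the following proposition.

**Proposition 2.1.** *Let $\hat X_k$ and $\hat Y_k$ be the ULA chains for $V$ and $V^i$, started at $0$, with the same noise and deterministic step-sizes $s_k\in[0,1/\beta]$. Set $\hat\Delta_k=\hat X_k-\hat Y_k$. Uniformly in $k$,*
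$$\hat X_k,\hat Y_k\prec\sqrt n,\qquad\hat\Delta_k,\ \Psi(\hat Y_k,\hat\Delta_k)\prec1,\qquad\max_{j\ne i}|\langle a_j,\hat\Delta_k\rangle|\prec n^{-1/2}.$$
*The same bounds hold for the stationary chains with constant step-size.*

*Proof.* We have $\nabla V(0)=\sum_ja_ju_j'(0)\prec\sqrt n$. Lemma 2.1, with $\rho_k=-s_k\nabla V(0)$ and $\mu_k$ the noise, gives $\hat X_k\prec\sqrt n$. Likewise $\hat Y_k\prec\sqrt n$. By (5),
$$\Psi(\hat Y_k,0)=a_iu_i'(\langle a_i,\hat Y_k\rangle)\prec1.$$
Since $\hat\Delta_{k+1}=\hat\Delta_k-s_k\Psi(\hat Y_k,\hat\Delta_k)$, Lemma 2.1 gives $\hat\Delta_k\prec1$, and hence $\Psi(\hat Y_k,\hat\Delta_k)\prec1$.

For the last bound we linearize every term except the $i$-th. Define
$$\tilde\Psi(y,v)=\nabla^2V^i(y)v+a_iu_i'(\langle a_i,y+v\rangle),\qquad\tilde\Delta_{k+1}=\tilde\Delta_k-s_k\tilde\Psi(\hat Y_k,\tilde\Delta_k),\qquad\tilde\Delta_0=0.$$
The Jacobian of $\tilde\Psi$ in $v$ is again symmetric with spectrum in $[\alpha,\beta]$. As before, $\tilde\Delta_k\prec1$, and so $\phi_k:=u_i'(\langle a_i,\hat Y_k+\tilde\Delta_k\rangle)\prec1$. Solving the recursion gives
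$$\tilde\Delta_k=-\sum_{l<k}s_l\phi_l\,J_{l,k}a_i,\qquad J_{l,k}=\prod_{l<r<k}\big(I_d-s_r\nabla^2V^i(\hat Y_r)\big),$$
with later factors on the left.

For $j\ne i$, the vector $J_{l,k}^\top a_j$ is independent of $a_i$. Its norm is at most $\Lambda\omega_{l,k}$, where $\omega_{l,k}=\prod_{l<r<k}(1-\alpha s_r)$ satisfies $\sum_ls_l\omega_{l,k}\le1/\alpha$. By (5) and Hölder's inequality, $\langle a_j,\tilde\Delta_k\rangle\prec n^{-1/2}$. Taylor's formula now gives
$$|\Psi(\hat Y_k,\tilde\Delta_k)-\tilde\Psi(\hat Y_k,\tilde\Delta_k)|\le\Lambda^2\Big(\sum_{j\ne i}\langle a_j,\tilde\Delta_k\rangle^4\Big)^{1/2}\prec n^{-1/2}.$$
By Lemma 2.1, $\hat\Delta_k-\tilde\Delta_k\prec n^{-1/2}$. Since $|a_j|\le\Lambda$, the last bound follows. The stationary case follows by Fatou's lemma. ∎

*Proof of Theorem 2.* Let $X,\hat X$ be the stationary solutions of (3) and (2) for $V$. Let $Y,\hat Y$ be those for $V^i$. All four are driven by $B$.

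**Step 1: the Euclidean error.** With $\Phi(x)=x-h\nabla V(x)$,
$$X_{(k+1)h}-\hat X_{k+1}=\Phi(X_{kh})-\Phi(\hat X_k)-\int_{kh}^{(k+1)h}\big(\nabla V(X_t)-\nabla V(X_{kh})\big)\,dt.$$
Apply Lemma 2.2(2), with $g_j=u_j'$ and $c_j=\Lambda$, to the data part of the integral. The prior part $\lambda\int(X_t-X_{kh})\,dt$ splits directly into a drift term $\prec h^2\sqrt n$ and a Brownian term $\prec h^{3/2}\sqrt n$. The same argument applies to $V^i$ on $\mathcal E_i$. Lemma 2.1 gives
$$X_{kh}-\hat X_k\prec h\sqrt n,\qquad Y_{kh}-\hat Y_k\prec h\sqrt n.\tag{7}$$

**Step 2: the linear predictors.** The difference $\Delta_t=X_t-Y_t$ solves $\dot\Delta_t=-\Psi(Y_t,\Delta_t)$. By strong convexity and (5),
$$|\Delta_t|\le\int_{-\infty}^te^{-\alpha(t-s)}|\Psi(Y_s,0)|\,ds\prec1.$$
Hence also $\dot\Delta_t\prec1$. Set $\hat\Delta_k=\hat X_k-\hat Y_k$ and $D_k=\Delta_{kh}-\hat\Delta_k$. With integrals over $[kh,(k+1)h]$,
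$$\begin{aligned}D_{k+1}={}&D_k-h\big[\Psi(Y_{kh},\Delta_{kh})-\Psi(Y_{kh},\hat\Delta_k)\big]\\&-h\big[\Psi(Y_{kh},\hat\Delta_k)-\Psi(\hat Y_k,\hat\Delta_k)\big]\\&-\int\big[\Psi(Y_t,\Delta_{kh})-\Psi(Y_{kh},\Delta_{kh})\big]dt\\&-\int\big[\Psi(Y_t,\Delta_t)-\Psi(Y_t,\Delta_{kh})\big]dt.\end{aligned}\tag{8}$$
We bound the four lines in turn.

- The first is measurable at time $kh$ and has norm at most $(1-\alpha h)|D_k|$.
- The second is $\prec h^2$, by (5), (6), (7) and Proposition 2.1.
- To the third we apply Lemma 2.2 with $g_j=g_j^{\Delta_{kh}}$, $c_i=\Lambda$, and $c_j=\Lambda|\langle a_j,\Delta_{kh}\rangle|$ for $j\ne i$, so that $r=1$. We use part 2 if $\varrho=h$ and part 1 otherwise. This gives a term $\prec h\varrho$ plus a conditionally centered term $\prec\sqrt h\,\varrho$.
- The fourth is $\prec h^2$, because $\dot\Delta_t\prec1$.

Lemma 2.1 yields $D_k\prec\varrho$. Now $X_{kh}-\hat X_k=(Y_{kh}-\hat Y_k)+D_k$, and $i$ was arbitrary. By (5) and (7),
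$$\max_i|\langle a_i,X_{kh}-\hat X_k\rangle|\prec\varrho.\tag{9}$$
Writing $H=\nabla^2V$, we deduce that
$$\|H(X_{kh})-H(\hat X_k)\|_{\rm op}\le\Lambda^3\max_i|\langle a_i,X_{kh}-\hat X_k\rangle|\prec\varrho.\tag{10}$$

**Step 3: the fluctuations.** Let $\sigma^2=\|\mathrm{Cov}(X_0-\hat X_0)\|_{\rm op}$, and let $\theta$ be a top unit eigenvector, chosen measurably in the data. Define
$$\dot v_s=-H(X_{-s})v_s,\qquad\hat v_{k+1}=(I_d-hH(\hat X_{-k-1}))\hat v_k,\qquad v_0=\hat v_0=\theta.$$
Then $|v_s|\le e^{-\alpha s}$ and $|\hat v_k|\le e^{-\alpha kh}$. For fixed data, the Malliavin derivative of $\langle\theta,X_0-\hat X_0\rangle$ at time $-s$ is $\sqrt2\,(v_s-\hat v_{\lfloor s/h\rfloor})$. Apply the Gaussian Poincaré inequality to the processes started at time $-Kh$, and let $K\to\infty$ by dominated convergence. This gives
$$\sigma^2\le2\int_0^\infty\mathbf E\,|v_s-\hat v_{\lfloor s/h\rfloor}|^2\,ds.\tag{11}$$

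Set $Z_s=X_{-s}$, and define $\bar v_{k+1}=(I_d-hH(Z_{kh}))\bar v_k$ with $\bar v_0=\theta$. By reversibility, $Z$ is again a stationary Langevin diffusion given the data. Both $v$ and $\bar v$ are adapted to $Z$. With integrals over $[kh,(k+1)h]$,
$$\begin{aligned}v_{(k+1)h}-\bar v_{k+1}={}&(I_d-hH(Z_{kh}))(v_{kh}-\bar v_k)\\&-\int\big(H(Z_s)-H(Z_{kh})\big)v_{kh}\,ds-\int H(Z_s)(v_s-v_{kh})\,ds.\end{aligned}$$
The last integral has norm at most $\beta^2h^2e^{-\alpha kh}$. Lemma 2.2 applies to the first one with $g_j=\langle a_j,v_{kh}\rangle u_j''$, $c_j=\Lambda|\langle a_j,v_{kh}\rangle|$ and $r=e^{-\alpha kh}$. Since $(1-\alpha h)e^{\alpha h/2}\le1-\alpha h/4$, we may apply Lemma 2.1 to $e^{\alpha kh/2}(v_{kh}-\bar v_k)$. We obtain
$$v_{kh}-\bar v_k\prec\varrho\,e^{-\alpha kh/2}.$$

Next, telescope the matrix products that define $\bar v_{k+1}$ and $\hat v_k$. By (10),
$$|\bar v_{k+1}-\hat v_k|\le h(1-\alpha h)^{k-1}\Big(\beta+\sum_{l=1}^k\|H(X_{-lh})-H(\hat X_{-l})\|_{\rm op}\Big)\prec\varrho\,(1+kh)e^{-\alpha kh}.$$
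Finally, $|v_s-v_{(k+1)h}|\le\beta he^{-\alpha kh}$ for $s\in[kh,(k+1)h]$. Together these three bounds give $v_s-\hat v_{\lfloor s/h\rfloor}\prec\varrho e^{-\alpha s/2}$. Taking $L^{p/2}$-norms in (11), with Jensen's and Minkowski's inequalities, we conclude that
$$\sigma\prec\varrho.\tag{12}$$

**Step 4: the mean.** Let $b=m-\hat m$ and $W=\hat X_0+b-X_0$, so that $\mathbf EW=0$. Stationarity gives $\mathbf E\nabla V(X_0)=\mathbf E\nabla V(\hat X_0)=0$. By strong convexity,
$$\alpha|b|\le\big|\mathbf E[\nabla V(\hat X_0+b)-\nabla V(\hat X_0)]\big|=\big|\mathbf E[\nabla V(X_0+W)-\nabla V(X_0)]\big|.$$
The prior contributes nothing to the right-hand side. Write $z_i=\langle a_i,X_0\rangle$ and $W_i=\langle a_i,W\rangle$. Using $\mathrm{Cov}(\pi)\preceq\Lambda I_d$,
$$\big|\mathbf E[u_i'(z_i+W_i)-u_i'(z_i)]\big|\le|\mathrm{Cov}(u_i''(z_i),W_i)|+\Lambda\,\mathbf EW_i^2\le\Lambda|a_i|^2\big(\sqrt\Lambda\,\sigma+\sigma^2\big).$$
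Since $|a_i|^2\prec d/n$ and $\|A\|_{\rm op}\le\Lambda$, it follows that $b\prec\varrho\sqrt N\,d/n$.

By (4), $\mathrm{SRW}(\pi,\hat\pi^{\rm c})\le\sigma$. The theorem now follows from (9), (12), the bound on $b$ and Markov's inequality. ∎

## 3 Removing the translation in ridge-separable models

### 3.1 Proportional regime: $N=d$

We first check that the translation can be large under our assumptions. The example in [CPW26, Theorem 4] has a sub-Gaussian constant that grows with $d$, and for Gaussian data the evidence there is numerical. The following proposition is proved in Appendix C.

**Proposition 3.1.** *Let $N=d$, let $a_i\sim\mathcal N(0,I_d/d)$ be independent, and take $\lambda=1$ and $u_i(z)=\tau(z^2/2+\sin z)$. For a suitable absolute constant $\tau>0$, with probability tending to one as $d\to\infty$,*
$$|m-\hat m|\ge ch\sqrt d\qquad\text{for all }0<h\le1/2.$$

This model satisfies Assumption 2.1 and Assumption 3.1 below, with $\Lambda$ constant and $\mathbb P(\mathcal E)\to1$.

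### 3.2 Extrapolated ULA: all $N$ and $d$

**Assumption 3.1.** Each $u_i'$ extends holomorphically to the strip $|\operatorname{Im}z|<1/\Lambda$, where $|u_i''|,|u_i'''|,|u_i''''|\le\Lambda$.

By Cauchy's estimates it suffices to bound $u_i''$ on some strip and then enlarge $\Lambda$. The logistic and $\log\cosh$ losses are examples.

The extrapolation weights come from the next lemma, proved in Appendix C. They solve a linear program and do not depend on the data.

**Lemma 3.1.** *Let $q\ge1$ be an integer, $\ell_0=16q^2$ and $\ell_*=n\ell_0$. There are weights $w_\ell$, $\ell_0\le\ell\le\ell_0^2$, at most $2q$ of them nonzero, such that $\sum_\ell|w_\ell|\le2$ and*
$$\sum_\ell w_\ell P(1/\ell)=P(1/\ell_*)\qquad\text{for every polynomial }P\text{ of degree less than }2q.$$

Fix $\delta>0$ and an integer $L\ge1$. Let $\hat X^{[\ell]}$ be the result of $L\ell$ steps of (2) from the origin with step-size $\delta/\ell$. All chains use the same Brownian motion. The output of *extrapolated ULA* is
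$$\bar X=\sum_\ell w_\ell\hat X^{[\ell]}.$$

**Theorem 3.** *Suppose that Assumptions 2.1 and 3.1 hold. Let $0<\varepsilon<1$ and $\gamma\ge\log(n/\varepsilon)$. For a sufficiently large absolute constant $C_0$, choose*
$$\delta=\varepsilon(\Lambda\gamma)^{-C_0},\qquad L=\lceil\Lambda\delta^{-1}\log(n/\delta)\rceil,\qquad q=\lceil\gamma\rceil.$$
*Then computing $\bar X$ takes at most $(\Lambda\gamma)^C/\varepsilon$ evaluations of $\nabla V$. With probability at least $\mathbb P(\mathcal E)-2e^{-\gamma}$ over the data,*
$$\mathrm{SRW}(\mathrm{law}(\bar X),\pi)\le\varepsilon.$$

The proof rests on the fact that $M(\ell):=\mathbf E\hat X^{[\ell]}$ is nearly a polynomial in $1/\ell$.

**Proposition 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold and that $\delta\le1/(2\beta q)$. There is an $\mathbb R^d$-valued polynomial $P$ of degree less than $2q$, with data-dependent coefficients, such that for all $\ell\ge1$ and $p\ge4q+\log(nL\ell)$,*
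$$\mathbb E\,|M(\ell)-P(1/\ell)|\le\sqrt n\,\big((\Lambda p)^CL\delta^2\big)^q.$$

The factor $\sqrt n$ is not raised to the power $q$, which is why logarithmic order suffices.

To prove this we use *mixed chains* $\hat X_k(\zeta)$, $0\le k\le K$, started at $0$. Each step has one of two forms, chosen deterministically:
$$x\mapsto x-s_k\nabla V(x)+\sqrt{2s_k}\,\xi_k\quad\text{(fixed)},\qquad x\mapsto x-\zeta^2s_k\nabla V(x)+\zeta\sqrt{2s_k}\,\xi_k\quad\text{(variable)}.$$
Here the $\xi_k$ are independent standard Gaussian vectors and the $s_k\ge0$ are deterministic. Fixed steps have $s_k\le1/\beta$, and the $s_k$ of the variable steps sum to at most $1$. The following lemma is proved in Appendix B.

**Lemma 3.2.** *Under Assumptions 2.1 and 3.1, let $c_j$ be the Taylor coefficients of $\zeta\mapsto\hat X_K(\zeta)$ at $0$. For $p\ge\log(nK)$, integers $1\le k\le p$, and real $\zeta$ with $\zeta^2\le1/(2\beta)$,*
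$$\mathbb E\,\Big|\hat X_K(\zeta)-\sum_{j<k}c_j\zeta^j\Big|\le\sqrt n\,\big((\Lambda p)^C|\zeta|\big)^k.$$

*Proof of Proposition 3.2.* Let $Q_s$ be the Markov operator of one ULA step of size $s$. Set
$$\mathcal R(s)=(Q_{s/\ell})^\ell-Q_s,\qquad U=(Q_{\delta/\ell})^\ell=Q_\delta+\mathcal R(\delta).$$
Then $M(\ell)=(U^L\mathrm{id})(0)$. Expand the product $U^L$ from the left, and stop expanding a term once it contains $q$ factors $\mathcal R(\delta)$. This gives
$$M(\ell)=\sum_{S\subset\{1,\dots,L\},\ |S|\le q}F_S(\delta).$$
Here $F_S(s)$ is a product of $L$ operators, applied to the identity function and evaluated at $0$. The factors at positions in $S$ are $\mathcal R(s)$. If $|S|=q$, the factors after position $\max S$ are $U$. All other factors are $Q_\delta$.

Expanding each $\mathcal R(s)$ writes $F_S(s)$ as a signed sum of $2^{|S|}$ means of mixed chains at $\zeta=\sqrt{qs}$. These chains have $K\le L\ell$ steps. Their variable steps have $s_k=1/(q\ell)$ or $s_k=1/q$, with total $|S|/q\le1$.

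For fixed data, all derivatives of $\nabla V$ of positive order are bounded, by Cauchy's estimates. The means are therefore smooth in $\zeta$ and can be differentiated under the expectation. Their Taylor coefficients are found by inserting, at each variable step, the expansion $Q_s\sim I+\sum_{j\ge1}s^j\mathcal L_j$. The $\mathcal L_j$ are differential operators, and odd powers of $\sqrt s$ vanish by the symmetry of $\xi_k$.

For $k\ge1$, the coefficient of $s^k$ in $(Q_{s/\ell})^\ell$ is
$$\sum_{r=1}^k\ell^{-k}\binom\ell r\sum_{\substack{j_1+\dots+j_r=k\\ j_1,\dots,j_r\ge1}}\mathcal L_{j_1}\cdots\mathcal L_{j_r}.$$
This is a polynomial in $1/\ell$ of degree less than $k$. It equals $\mathcal L_1$ when $k=1$, so the expansion of $\mathcal R(s)$ starts at order $s^2$.

Let $T_S(s)$ be the Taylor polynomial of $F_S$ of degree $2q-1$ in $s$. If $|S|=q$, then $T_S=0$. If $|S|<q$, then $\ell$ enters $F_S$ only through $\mathcal R$, so $T_S(\delta)$ is a polynomial in $1/\ell$ of degree less than $2q$. We define $P(1/\ell)=\sum_ST_S(\delta)$.

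Lemma 3.2 with $k=4q$ gives
$$\mathbb E|F_S(\delta)-T_S(\delta)|\le2^q\sqrt n\,\big((\Lambda p)^C\sqrt{q\delta}\big)^{4q}.$$
There are at most $(2L)^q$ sets $S$, and $q\le p$. Summing over $S$ proves the claim. ∎

*Proof of Theorem 3.* We have $\log(n/\delta)\le2C_0\Lambda\gamma$, so $L\delta\le3C_0\Lambda^2\gamma$. The number of gradient evaluations is at most $2qL\ell_0^2$, which has the stated order. For large $C_0$ we also have $\delta\le1/(2\beta q)$.

Shift time so that the chains run on $[-L\delta,0]$, and let $X$ be the stationary diffusion. By contraction and Proposition 2.1, the distance between $\hat X^{[\ell]}$ and the stationary chain with the same step-size is $\prec e^{-\alpha L\delta}\sqrt n\le\delta$. Hence (12) and (7) give
$$\|\mathrm{Cov}(\hat X^{[\ell]}-X_0)\|_{\rm op}^{1/2}\prec\delta,\qquad M(\ell_*)-m\prec\delta.$$
The map $W\mapsto\|\mathrm{Cov}(W)\|_{\rm op}^{1/2}$ is a seminorm, and $\sum_\ell w_\ell=1$, $\sum_\ell|w_\ell|\le2$. Therefore $\|\mathrm{Cov}(\bar X-X_0)\|_{\rm op}^{1/2}\prec\delta$. For large $C_0$, outside an event of probability $e^{-\gamma}$,
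$$\|\mathrm{Cov}(\bar X-X_0)\|_{\rm op}^{1/2}+|M(\ell_*)-m|\le\varepsilon/2.\tag{13}$$

It remains to compare $\mathbf E\bar X$ with $M(\ell_*)$. By Lemma 3.1,
$$\mathbf E\bar X-M(\ell_*)=\sum_\ell w_\ell\big(M(\ell)-P(1/\ell)\big)+\big(P(1/\ell_*)-M(\ell_*)\big).$$
Apply Proposition 3.2 with $p=4q+\log(n^2L\ell_0^2)\le CC_0\Lambda\gamma$. Since $\Lambda\gamma\ge4$, we can choose $C_0$ so large that $(\Lambda p)^CL\delta^2\le e^{-3}\varepsilon$. Then
$$\mathbb E\,|\mathbf E\bar X-M(\ell_*)|\le3\sqrt n\,\varepsilon e^{-3\gamma}\le\tfrac12\varepsilon e^{-\gamma}.$$
Markov's inequality, (13) and (4) complete the proof. ∎

### 3.3 Bayesian logistic regression

Take a standard Gaussian prior, independent $a_i\sim\mathcal N(0,I_d/d)$, and $u_i(z)=\log(1+e^{-y_iz})$. The labels $y_i\in\{\pm1\}$ follow the logistic model with a parameter $w_\star$ satisfying $|w_\star|\le\varsigma\sqrt d$. This is the model of [CPW26, Figure 1].

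We work in the coordinate $\sqrt{n/d}\,x$, in which $a_i\sim\mathcal N(0,I_d/n)$ and $\lambda=d/n$. With high probability $\nabla^2V\preceq CI_d$, so the posterior standard deviation is at least a constant in every direction. For $N\gg d$ the global condition number is of order $N/d$, and Theorems 2 and 3 do not directly give dimension-free bounds. Their conclusions hold nonetheless.

**Theorem 4.** *In this model, let $\gamma\ge\log(2n)$ and $\Lambda=C_\varsigma\gamma^8$, where $C_\varsigma$ depends only on $\varsigma$. For all $N$ and $d$, each of the following holds with probability at least $1-Ce^{-\gamma}$.*

1. *Given $h\in[e^{-\gamma},1/\beta]$, the three bounds of Theorem 2 hold with $\varrho=h$.*
2. *Given $\varepsilon\in[4ne^{-\gamma},1)$, extrapolated ULA with suitable deterministic parameters has $\mathrm{SRW}$-error at most $\varepsilon$ and uses at most $(\Lambda\gamma)^C/\varepsilon$ gradient evaluations.*

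*Proof.* Let $z_0=C_1\gamma^2$, with $C_1$ large depending on $\varsigma$, and set $\Lambda=z_0^4$. Within this proof, $C',c'>0$ depend on $\varsigma$ but not on $C_1$. Outside an event of probability $2e^{-\gamma}$ we have $\|A\|_{\rm op}\le C(1+\sqrt{\gamma/n})\le\Lambda/2$ [Ver18].

If $N\le z_0^3d$, then $\lambda\ge1/\Lambda$, and Theorems 2 and 3 apply directly. Assume therefore that $N>z_0^3d$. We add ridge terms that restore global convexity but have almost no effect on the chain.

**An auxiliary potential.** Let $a_1',\dots,a_N'\sim\mathcal N(0,I_d/n)$ be independent of each other and of everything else. Let $\psi$ be an even function with
$$\psi''(z)=\frac1{1+e^{z_0-z}}+\frac1{1+e^{z_0+z}}.$$
Then $\psi''(z)\ge1/2$ for $|z|\ge z_0$, and $|\psi'(z)|\le\min\{|z|,e^{|z|-z_0}\}$. The potential
$$\tilde V=V+\sum_j\psi(\langle a_j',\cdot\rangle)$$
has $2N$ terms and satisfies Assumptions 2.1 and 3.1.

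We use the Vapnik–Chervonenkis inequality ([Ver18, Section 8.3], combined with bounded differences). With probability at least $1-e^{-\gamma}$, the empirical frequencies of all Boolean combinations of four half-spaces are within $C\sqrt{(d+\gamma)/N}$ of their probabilities. This error is at most $\kappa/2$, where $\kappa:=1/(10z_0)$. We apply the inequality to each of the samples $(a_i)$, $(a_j')$ and $(y_ia_i)$.

Fix $x$ and a unit vector $\theta$.

- If $|x|\le2z_0\sqrt n$, the event $\{|\langle a,x\rangle|\le1,\ \sqrt n|\langle a,\theta\rangle|\ge\kappa\}$ has probability at least $2\kappa$.
- If $|x|>2z_0\sqrt n$, the same is true of $\{|\langle a',x\rangle|\ge z_0,\ \sqrt n|\langle a',\theta\rangle|\ge\kappa\}$.

Even after one term is deleted, at least $\kappa N$ terms therefore contribute $c\kappa^2/n$ each to $\langle\theta,\nabla^2\tilde V(x)\theta\rangle$. Their total is at least $c\kappa^3\ge1/\Lambda$. So the event $\mathcal E$ for $\tilde V$ has probability at least $1-Ce^{-\gamma}$, and Theorems 2 and 3 apply to $\tilde V$. We use the latter with accuracy $\varepsilon/2$.

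**The original chain stays bounded.** Either label has probability at least $c'$ when $|\langle a,w_\star\rangle|\le2\varsigma$. Hence $\mathbb P(\sqrt n\,y\langle a,\theta\rangle\le-1)\ge c'$ for every unit $\theta$. On the event above,
$$V(x)\ge\sum_i(-y_i\langle a_i,x\rangle)_+\ge c'N|x|/\sqrt n.$$
Since $V(0)=N\log2$, the minimizer satisfies $|x^*|\le C'\sqrt n$.

Condition on original data for which this bound and $\|A\|_{\rm op}\le\Lambda$ hold. For the ULA chain of $V$ started at $0$, with any $h\le1/\beta$, inequality (14) of Appendix A gives
$$\|\hat X_{k+1}-x^*\|_{L^p}^2\le(1-\lambda h)\|\hat X_k-x^*\|_{L^p}^2+2p^2hd.$$
As $d/\lambda=n$, we get $\|\hat X_k\|_{L^p}\le C'p\sqrt n$. This chain is independent of $a_j'$, so $\|\langle a_j',\hat X_k\rangle\|_{L^p}\le C'p^{3/2}$ for all $p\ge2$. Splitting according to whether $|\langle a_j',\hat X_k\rangle|\le z_0/2$ yields
$$\|\psi'(\langle a_j',\hat X_k\rangle)\|_{L^2}\le C'\exp(-c'z_0^{2/3}).$$

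**Comparison.** Couple the chains for $V$ and $\tilde V$ synchronously, and use the contraction of the latter. On the events above, their $L^2$-distance is at most
$$C'\Lambda^2\sqrt N\exp(-c'z_0^{2/3})\le e^{-4\gamma}$$
when $C_1$ is large. This bound is uniform in $k$ and $h$. By Fatou's lemma it extends to the stationary chains and diffusions. With a factor $2$, it also holds for the extrapolated outputs.

By Markov's inequality, outside an event of probability $Ce^{-2\gamma}$, each law in the statement is within $e^{-3\gamma}$ in $W_2$ of its counterpart for $\tilde V$. The quantities to be bounded are $\Lambda$-Lipschitz in $W_2$, and $\mathrm{SRW}$ is $1$-Lipschitz. The additional errors are therefore absorbed by the stated bounds. The conclusions involve only the original data, so the theorem follows. ∎

## A Auxiliary estimates for LD and ULA

*Proof of Lemma 2.1.* We use the standard uniform smoothness of $L^p$. If $p\ge2$ and $\mathbb E[\mu\mid Y]=0$, then
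$$\|Y+\mu\|_{L^p}^2\le\|Y\|_{L^p}^2+(p-1)\|\mu\|_{L^p}^2.\tag{14}$$
Indeed, $\varphi(t)=\|Y+t\mu\|_{L^p}^2$ satisfies $\varphi'(0)=0$, and $\varphi''\le2(p-1)\|\mu\|_{L^p}^2$ by Hölder's inequality.

Let $x_k=\|D_k\|_{L^p}$, $R=(\Lambda p)^Cr$ and $\eta_k=\alpha s_k/4$. By (14),
$$x_{k+1}\le\big((1-\eta_k)^2x_k^2+ps_kR^2\big)^{1/2}+s_kR.$$
Using $(a+b)^2\le a^2/(1-\eta_k)+b^2/\eta_k$ when $s_k>0$, we obtain
$$x_{k+1}^2\le(1-\eta_k)x_k^2+\eta_k\Big(\frac{8p}\alpha+\frac{16}{\alpha^2}\Big)R^2.$$
Induction, or stationarity, gives $x_k^2\le(8p/\alpha+16/\alpha^2)R^2$. ∎

*Proof of Lemma 2.2.* Let $U\in\{V,V^i\}$ be the potential of $Z$. For a data-dependent vector $\theta$, set $S=\langle\theta,\nabla U(Z_t)\rangle$. Integration by parts gives
$$\mathbf E|S|^p\le(p-1)\beta|\theta|^2\,\mathbf E|S|^{p-2},\qquad\text{so}\qquad(\mathbf E|S|^p)^{1/p}\le\sqrt{p\beta}\,|\theta|.$$
Thus $\nabla U(Z_t)\prec\sqrt n$ and $\langle a_j,\nabla U(Z_t)\rangle\prec1$. Also $\alpha|Z_t|\le|\nabla U(Z_t)|+|\nabla U(0)|\prec\sqrt n$.

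For $t\le h$, write $\langle a_j,Z_t-Z_0\rangle=b_j(t)+w_j(t)$, where $w_j(t)=\sqrt2\langle a_j,B_t-B_0\rangle$. Then $\max_j|b_j(t)|\prec h$ and $\max_j|w_j(t)|\prec\sqrt h$. Part 1 follows from $|\sum_ja_jy_j|\le\Lambda(\sum_jy_j^2)^{1/2}$.

For part 2, take
$$\mu=\sum_ja_jg_j'(\langle a_j,Z_0\rangle)\int_0^hw_j(t)\,dt.$$
It is conditionally centered and $\prec h^{3/2}r$. By Taylor's formula, the coefficient of $a_j$ in the remaining integrand is at most $c_j\big(|b_j|+(b_j+w_j)^2\big)$ in absolute value. Hence $\mathcal I-\mu\prec h^2r$.

When $U=V^i$ and $g_i=0$, only indices $j\ne i$ occur, so the argument is valid on all of $\mathcal E_i$. ∎

## B Complex step-sizes

*Proof of Lemma 3.2.* We define the chain for complex $\zeta$ through a non-holomorphic extension of $\nabla V$. We then show that the chain stays where this extension is holomorphic.

**A contractive extension.** Let $\eta=\Lambda^{-4}/4$. Choose a smooth odd function $\chi$ with $\chi(y)=y$ on $[-\eta,\eta]$, $|\chi|\le2\eta$, $0\le\chi'\le1$ and $|\chi''|\le C/\eta$. Set
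$$g_j(x+\mathrm iy)=u_j'\big(x+\mathrm i\chi(y)\big)+\mathrm i\Lambda\big(y-\chi(y)\big).$$
Then $g_j=u_j'$ when $|y|\le\eta$. As a map of $\mathbb R^2$, $g_j$ has a $\Lambda^C$-Lipschitz Jacobian. This Jacobian is within $2\eta\Lambda$ of
$$\mathrm{diag}\Big(u_j''(x),\ \chi'(y)u_j''(x)+(1-\chi'(y))\Lambda\Big),$$
whose entries lie in $[u_j''(x),\Lambda]$.

On $\mathbb C^d\cong\mathbb R^{2d}$, define $\mathcal G(x)=\lambda x+\sum_ja_jg_j(a_j^\top x)$. Its Jacobian is within $2\eta\Lambda^3=\alpha/2$ of a symmetric block-diagonal matrix whose two blocks lie between $\nabla^2V(\operatorname{Re}x)$ and $\beta I_d$. Define $\mathcal G^i$ in the same way from $V^i$, and now set $\Psi(y,v)=\mathcal G(y+v)-\mathcal G^i(y)$. Inequality (6) remains valid with $\Lambda^C$ in place of $\Lambda^3$.

Run the mixed chains $\hat X_k(\zeta)$ and $\hat Y_k(\zeta)$ with $\mathcal G$ and $\mathcal G^i$. For real $\zeta$ nothing has changed. For complex $\zeta$ with $|\zeta|^2\le1/(2\beta)$, fixed steps are $(1-\alpha s_k/2)$-Lipschitz and variable steps are $(1+s_k)$-Lipschitz.

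Lemma 2.1 still applies to such recursions. To see this, multiply the $k$-th error by $e^{-2\tau_k}$, where $\tau_k\le1$ is the sum of $s_l$ over the variable steps $l<k$, and use $(1+s)e^{-2s}\le1-s/2$ on $[0,1]$.

**Pointwise bounds.** We claim that, for $|\zeta|^2\le1/(2\beta)$,
$$\hat X_k(\zeta)-\hat X_k(0)\prec|\zeta|\sqrt n,\qquad a_i^\top\big(\hat X_k(\zeta)-\hat X_k(0)\big)\prec|\zeta|.\tag{15}$$
At $\zeta=0$ the variable steps are the identity, so Proposition 2.1 applies to $\hat X_k(0)$ and $\hat Y_k(0)$.

The difference $\hat X_k(\zeta)-\hat X_k(0)$ is forced only at variable steps, by
$$\rho_k=-\zeta^2s_k\nabla V(\hat X_k(0)),\qquad\mu_k=\zeta\sqrt{2s_k}\,\xi_k.$$
Lemma 2.1 gives the first bound in (15), and the same bound for $\hat Y$.

Let $\hat\Delta=\hat X-\hat Y$. By (5), (6) and Proposition 2.1,
$$\Gamma_k:=\Psi(\hat Y_k(\zeta),\hat\Delta_k(0))-\Psi(\hat Y_k(0),\hat\Delta_k(0))\prec|\zeta|.$$
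In the recursion for $\hat\Delta_k(\zeta)-\hat\Delta_k(0)$, freeze the first argument of $\Psi$ at $\hat Y_k(\zeta)$. The resulting step maps have the Lipschitz constants given above. The forcing term is $-s_k\Gamma_k$ at a fixed step, and
$$-\zeta^2s_k\big(\Gamma_k+\Psi(\hat Y_k(0),\hat\Delta_k(0))\big)$$
at a variable step. Both are $\prec s_k|\zeta|$, so $\hat\Delta_k(\zeta)-\hat\Delta_k(0)\prec|\zeta|$. Applying (5) to $\hat Y_k(\zeta)-\hat Y_k(0)$ now gives the second bound in (15).

**Holomorphy.** Let $\mathbb D_r$ be the open disc of radius $r$, with area $|\mathbb D_r|$, and suppose that $(2r)^2\le1/(2\beta)$. Let $f$ range over the functions
$$\eta^{-1}a_i^\top\big(\hat X_k(\zeta)-\hat X_k(0)\big),\qquad n^{-1/2}\big(\hat X_k(\zeta)-\hat X_k(0)\big),\qquad i\le N,\ \ 1\le k\le K.$$
By (15), Markov's inequality and $p\ge\log(nK)$, we have
$$\frac1{|\mathbb D_{r/K}|}\sum_f\int_{\mathbb D_{2r}}|f|^p\le1\tag{16}$$
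outside an event of probability at most $4K^3n\,(2r(\Lambda p)^C)^p\le((\Lambda p)^{C'}r)^p$, with $C'$ absolute.

Assume (16), and let $r_k=(2-k/K)r$. We show by induction that on $\mathbb D_{r_k}$ the map $\hat X_k$ is holomorphic and the functions $f$ with index $k$ satisfy $|f|\le1$. The case $k=0$ is trivial.

Suppose the claim holds for $k$. Since $\hat X_k(0)$ is real, $|\operatorname{Im}a_i^\top\hat X_k(\zeta)|\le\eta$ on $\mathbb D_{r_k}$ for all $i$. There $g_i$ agrees with $u_i'$, so $\hat X_{k+1}$ is holomorphic on $\mathbb D_{r_k}$. For the functions with index $k+1$, $|f|^p$ is therefore subharmonic on that disc. The mean value inequality on discs of radius $r/K$, together with (16), gives $|f|\le1$ on $\mathbb D_{r_{k+1}}$.

**The Taylor remainder.** Let $\mathsf r$ be the supremum of all $r\le1$ such that $\hat X_K$ is holomorphic on $\mathbb D_r$ with $|\hat X_K(\zeta)-\hat X_K(0)|\le\sqrt n$ there. We have shown that
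$$\mathbb P(\mathcal E\cap\{\mathsf r<r\})\le\big((\Lambda p)^Cr\big)^p.$$
After increasing $C$, this is trivially true for the larger values of $r$ excluded above. Using it with $4p$ in place of $p$ gives $\|\mathbf 1_{\mathcal E}/\mathsf r\|_{L^{2p}}\le(\Lambda p)^C$.

By Cauchy's estimates, $|c_j|\le\sqrt n\,\mathsf r^{-j}$ for $j\ge1$. If $|\zeta|\le\mathsf r/2$, we sum the tail of the Taylor series. Otherwise we bound the terms with $1\le j<k$ one by one. In both cases,
$$\Big|\hat X_K(\zeta)-\sum_{j<k}c_j\zeta^j\Big|\le\Big(2\sqrt n+|\hat X_K(\zeta)-\hat X_K(0)|\Big)\Big(\frac{2|\zeta|}{\mathsf r}\Big)^k.$$
The Cauchy–Schwarz inequality, (15) and $k\le p$ finish the proof. ∎

## C Remaining proofs

*Proof of Lemma 3.1.* Every point of $J=[0,1/\ell_0]$ is within $\ell_0^{-2}$ of a node $1/\ell$ with $\ell_0\le\ell\le\ell_0^2$. For $\deg P<2q$, the Markov brothers' inequality gives
$$\sup_J|P'|\le2(2q)^2\ell_0\sup_J|P|=\tfrac12\ell_0^2\sup_J|P|.$$
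Hence $|P(1/\ell_*)|\le\sup_J|P|\le2\max_\ell|P(1/\ell)|$. By the Hahn–Banach theorem, there are weights with the required identity and $\sum_\ell|w_\ell|\le2$. Minimizing $\sum_\ell|w_\ell|$ subject to these $2q$ linear constraints is a linear program, and a basic optimal solution has at most $2q$ nonzero entries. ∎

*Proof of Proposition 3.1.* With probability tending to one,
$$\|A\|_{\rm op}\le3,\qquad\max_i\big||a_i|^2-1\big|\le d^{-1/4},\qquad\Big|\sum_ia_i\Big|\ge\sqrt d/2.$$
Fix such data. In this proof, norms are conditional on the data and implicit constants are absolute.

Let $\varphi(z)=z+\cos z$ and $F(x)=\sum_ia_i\varphi(\langle a_i,x\rangle)$, so that $\nabla V(x)=x+\tau F(x)$. For $\tau\le1/18$, the Hessian has spectrum in $[1,2]$.

Let $Y,\hat Y$ be the stationary solutions for $\tau=0$. The coordinates of $Y_0-\hat Y_0$ are independent centered Gaussians with variance
$$2\int_0^\infty\big(e^{-s}-(1-h)^{\lfloor s/h\rfloor}\big)^2ds\lesssim h^2.$$

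Set $\Delta=(X-Y)/\tau$, $\hat\Delta=(\hat X-\hat Y)/\tau$ and $\Psi(y,v)=v+F(y+\tau v)$. Then $\dot\Delta=-\Psi(Y,\Delta)$, and $\hat\Delta$ solves the corresponding Euler recursion. The map $\Psi$ is $18$-Lipschitz in $y$, and its Jacobian in $v$ has spectrum in $[1,2]$. By contraction, $\Delta$, $\hat\Delta$ and $\dot\Delta$ have $L^2$-norm $O(\sqrt d)$.

Now use the decomposition (8). Its second and fourth lines are $O(h^2\sqrt d)$ in $L^2$. Split the third line as in the proof of Lemma 2.2, with $c_j=2$, summing second moments over $j$ instead of taking a maximum. This gives a term $O(h^2\sqrt d)$ and a conditionally centered term $O(h^{3/2}\sqrt d)$. The proof of Lemma 2.1 with $p=2$ then yields $\|\Delta_0-\hat\Delta_0\|_{L^2}\lesssim h\sqrt d$.

For real numbers $z,\hat z,r,\hat r$,
$$|\varphi(z+\tau r)-\varphi(\hat z+\tau\hat r)-\varphi(z)+\varphi(\hat z)|\le2\tau|r-\hat r|+\tau|\hat r||z-\hat z|.$$
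Apply this to each linear predictor, take expectations, and use the Cauchy–Schwarz inequality. Since $m=-\tau\mathbf EF(X_0)$ and $\hat m=-\tau\mathbf EF(\hat X_0)$, we find
$$\big|\hat m-m-\tau\,\mathbf E[F(Y_0)-F(\hat Y_0)]\big|\lesssim\tau^2h\sqrt d.$$

Finally, $Y_0\sim\mathcal N(0,I_d)$ and $\hat Y_0\sim\mathcal N(0,(1-h/2)^{-1}I_d)$, so
$$\mathbf E[F(Y_0)-F(\hat Y_0)]=\sum_ia_i\Big(e^{-|a_i|^2/2}-e^{-|a_i|^2/(2-h)}\Big).$$
Each coefficient equals $\kappa_h+O(hd^{-1/4})$, where $\kappa_h=e^{-1/2}-e^{-1/(2-h)}\asymp h$. The sum therefore has norm at least $ch\sqrt d$ for large $d$. Choosing $\tau$ small completes the proof. ∎

*Proof of the claim in Remark 2.3.* We modify the product example of [CCNW24]. By [CPW26, Lemma 3.2], there is a smooth potential $U$ on $\mathbb R$, with $\frac12\le U''\le2$ and bounded higher derivatives, such that $e^{-U}$ is centered. For small $h$, the stationary mean of its ULA chain has absolute value at least $ch$.

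For a large constant $\kappa$, take
$$V(x)=\sum_{j=1}^dU(x_j)+\kappa\log\cosh s(x),\qquad s(x)=\frac1{\sqrt d}\sum_jx_j.$$
This has the form (1) with $\lambda=1/4$ and rows $e_1,\dots,e_d$ and $d^{-1/2}(1,\dots,1)$. By the central limit theorem, the variance of $s$ under $\pi$ converges to that of a centered Gaussian reweighted by $\cosh^{-\kappa}$. This limit is below $1/4$ when $\kappa$ is large.

Now let $h=d^{-1/4}$. The last term of $V$ has gradient of norm at most $\kappa$. By contraction, the stationary chain $\hat X$ is within $2\kappa$ of the product chain for $\sum_jU(x_j)$. Under that product chain, $s$ has bounded variance and a mean of size at least $cd^{1/4}$. Therefore $\|\tanh s(\hat X_0)-\iota\|_{L^2}\to0$, where $\iota\in\{\pm1\}$ is the sign of that mean.

By contraction again, $\hat X_0$ is within $o(1)$ in $L^2$ of the stationary chain for $\sum_j\big(U(x_j)+\iota\kappa x_j/\sqrt d\big)$. The coordinates of this chain are independent. Their common variance $v$ satisfies $v\ge(1-2h)^2v+2h$, so $v\ge1/2$.

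Thus the variance of $s$ is at least $1/2-o(1)$ under $\hat\pi$, and below $1/4$ under $\pi$ for large $d$. No translation changes these variances, so $\mathrm{SRW}(\pi,\hat\pi^{\rm c})\ge c$. ∎
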